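# Extremes of Shepp statistics without local stationarity: when is the Pickands constant squared?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a centered Gaussian process with stationary increments and a non-lattice spectral measure $\mu$. Suppose that near zero its variance $\sigma^2(t)$ lies between two positive multiples of $|t|^\alpha$, where $0<\alpha<2$. We study the tail of the maximum of $(X(s+\tau)-X(s))/\sigma(\tau)$ over a fixed rectangle $[a,b]\times[0,T]$, assuming no smoothness of $\sigma$. The classical formula, in which a Pickands-type constant is squared, is always an asymptotic upper bound of the right order. It is exact if and only if the correlation of two short increments at lag $\tau$ tends to zero in $L^1[a,b]$. It is exact for all $[a,b]$ if and only if $\mu([\lambda,\lambda+1])=o(\lambda^{-\alpha})$. For Weierstrass input with a transcendental frequency ratio, we find the strictly smaller asymptotics that replace it.

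## 1 Introduction

Let $\{X(t),t\in\mathbb R\}$ be a centered Gaussian process with stationary increments, continuous paths, $X(0)=0$ and variance function $\sigma^2$. For fixed $0<a<b$ and $T>0$ put
$$Y(\tau,s)=\frac{X(s+\tau)-X(s)}{\sigma(\tau)},\qquad M(T)=\max_{(\tau,s)\in[a,b]\times[0,T]}Y(\tau,s).$$
Thus $M(T)$ is the extreme of the standardized Shepp statistic with input $X$. For Brownian input, such statistics and their unstandardized versions appear in Shepp (1971), Zholud (2008) and Kabluchko (2011). Fractional Brownian motion (fBm) and stationary inputs are treated in Hashorva and Tan (2013), Tan and Yang (2015) and Dębicki, Hashorva and Ji (2016). For $Y$, the tail theorem of Tan and Zheng (2019) reads as follows.

**Theorem 1.1.** *Suppose that distinct windows have correlation less than one. Suppose also that for some $\alpha\in(0,2]$ and some continuous $g>0$, uniformly as $x,y\to0$,*
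$$\operatorname{Corr}\big(Y(\tau,s),Y(\tau+y-x,s+x)\big)=1-g(\tau)(|x|^\alpha+|y|^\alpha)(1+o(1)).\tag{1.1}$$
*Then, as $u\to\infty$,*
$$P(M(T)>u)\sim T\,\mathcal H_\alpha^2\int_a^b g(\tau)^{2/\alpha}d\tau\;u^{4/\alpha}\Psi(u).$$

Here $\Psi$ is the standard normal tail and $\mathcal H_\alpha$ is the Pickands constant.

The constant is squared because, under (1.1), the two ends of the window fluctuate independently. But both ends lie on the same path, and the roughness of that path does not make them independent. We therefore ask for which inputs the square is correct, and in which direction it errs otherwise.

We answer both questions when $\sigma^2(t)\asymp|t|^\alpha$ near zero with $\alpha<2$ and the spectrum is non-lattice. Non-additive local structures are covered by Chan and Lai (2006), Bai, Dębicki and Liu (2025) and Dębicki, Hashorva and Rolski (2026). Those results start from a local expansion of the correlation. Here no expansion need exist, and the dependence between the ends may oscillate with both the lag and the level.

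Two new estimates carry the proofs. The first shows that most windows are well separated from all other windows (Lemma 4.3). The second shows that each pair of correlated increments lowers a two-dimensional Pickands functional by a fixed amount (Lemma 4.6(ii)).

Section 2 states the theorems and Section 3 applies them. Section 4 contains the proofs, and the Appendix collects the known results that we use.

## 2 Main Results

There are a constant $\mu_0\ge0$ and a measure $\mu$ on $(0,\infty)$, with $\int\min(1,\lambda^2)\mu(d\lambda)<\infty$, such that
$$\operatorname{Var}\sum_j c_jX(t_j)=\mu_0\Big(\sum_jc_jt_j\Big)^2+\int\Big|\sum_jc_je^{i\lambda t_j}\Big|^2\mu(d\lambda)\tag{2.1}$$
whenever the real numbers $c_j$ sum to zero. We make two assumptions.

**Assumption S1:** for some $\alpha\in(0,2)$, the ratio $\sigma^2(t)/t^\alpha$ stays between two positive constants as $t\downarrow0$.

**Assumption S2:** $\mu$ is not concentrated on $d\mathbb Z$ for any $d>0$.

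For a continuous centered Gaussian field $\zeta$ on a compact set $E$, the Wills functional (see Vitale (1996)) is
$$\mathcal W(\zeta;E)=\mathbb E\max_{z\in E}\exp\big(\zeta(z)-\tfrac12\operatorname{Var}\zeta(z)\big).$$
With $B_{\alpha/2}$ a standard fBm, $\mathcal H_\alpha=\lim_{S\to\infty}S^{-1}\mathcal W(\sqrt2B_{\alpha/2};[0,S])$.

Put $q=u^{-2/\alpha}$. The two ends of a window of length $\tau$ are described by
$$\xi_{u,\tau}(x)=-\frac{u}{\sigma(\tau)}X(qx),\qquad \eta_{u,\tau}(y)=\frac{u}{\sigma(\tau)}\big(X(\tau+qy)-X(\tau)\big).$$
Write $(\xi\oplus\eta)(x,y)=\xi(x)+\eta(y)$. For positive integers $S$ let
$$\mathcal K_S(u)=\frac1{S^2}\int_a^b\mathcal W\big(\xi_{u,\tau}\oplus\eta_{u,\tau};[0,S]^2\big)d\tau,\qquad \mathcal P(u)=\frac{P(M(T)>u)}{Tu^{4/\alpha}\Psi(u)}.$$

**Theorem 2.1.** *Under S1–S2, $\mathcal P(u)$ stays between two positive constants as $u\to\infty$, and*
$$\lim_{S\to\infty}\limsup_{u\to\infty}|\mathcal P(u)-\mathcal K_S(u)|=0.$$

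Since $\sigma^2(t)/t^\alpha$ need not converge, the contribution of a single end is measured by $N(v)=\mathcal W(vX;[0,1])$. For fBm, $N(v)\sim\mathcal H_\alpha(v^2/2)^{1/\alpha}$. The general form of the square formula is thus the statement $R(u)\to1$, where
$$R(u)=\frac{P(M(T)>u)}{T\,\Psi(u)\int_a^bN(u/\sigma(\tau))^2\,d\tau}.$$
The dependence between the ends is measured by
$$r_h(\tau)=\operatorname{Corr}\big(X(h),X(\tau+h)-X(\tau)\big)=\frac{\sigma^2(\tau+h)-2\sigma^2(\tau)+\sigma^2(\tau-h)}{2\sigma^2(h)}.$$

**Theorem 2.2.** *Under S1–S2,*
$$0<\liminf_{u\to\infty}R(u)\le\limsup_{u\to\infty}R(u)\le1.$$
*Moreover, $R(u)\to1$ if and only if*
$$\lim_{h\downarrow0}\int_a^b|r_h(\tau)|\,d\tau=0.\tag{2.2}$$
*If this integral stays bounded away from zero along $h_n\downarrow0$, then $\limsup_nR(h_n^{-\alpha/2})<1$.*

**Theorem 2.3.** *Under S1–S2, $R(u)\to1$ for all $0<a<b$ if and only if*
$$\lim_{\lambda\to\infty}\lambda^\alpha\mu([\lambda,\lambda+1])=0.\tag{2.3}$$

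**Remark 2.1:** i) Dependence between the ends lowers the tail whatever its sign. Slepian's inequality does not give this, because the dependence shortens some distances in the field and lengthens others.

ii) Under S1, $\mu((\lambda,\infty))\asymp\lambda^{-\alpha}$. So (2.3) says that a unit band of frequencies carries a vanishing share of the spectral tail.

iii) S2 cannot be dropped. Without it $Y$ is periodic in $s$, and the probability stops growing with $T$.

## 3 Applications

We first consider inputs with an exact power law at the origin.

**Proposition 3.1.** *Suppose that S2 holds and $\sigma^2(t)\sim c|t|^\alpha$ as $t\to0$, with $c>0$ and $0<\alpha<2$. Then*
$$P(M(T)>u)\sim T\,\mathcal H_\alpha^2(c/2)^{2/\alpha}\int_a^b\sigma(\tau)^{-4/\alpha}d\tau\;u^{4/\alpha}\Psi(u).$$

This formula is stated in Section 3 of Tan and Zheng (2019), where it is derived from (1.1). However, (1.1) does not follow from the behaviour of $\sigma$ at zero. For the stationary input with covariance $(1-|t|)_+$, for example, $r_h(1)=-1/2$ for small $h$, so (1.1) fails at $\tau=1$. Proposition 3.1 shows that such singular lags are harmless, however many there are.

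We next consider an input for which the square is wrong on every interval. Fix $\alpha\in(0,2)$ and a transcendental number $\omega>1$. Let $G_k$, $k\in\mathbb Z$, be independent complex variables with independent standard normal real and imaginary parts. For phases $\phi\in(\mathbb R/2\pi\mathbb Z)^{\mathbb Z}$ put
$$W_\phi(t)=\operatorname{Re}\sum_{k\in\mathbb Z}\omega^{-k\alpha/2}G_ke^{i\phi_k}\big(e^{i\omega^kt}-1\big).$$
With $d\phi$ the law of independent uniform phases, define
$$J(v,L)=\int\mathcal W\big((-vW_0)\oplus vW_\phi;[0,L]^2\big)d\phi,\qquad \mathcal J(v)=\lim_{L\to\infty}L^{-2}J(v,L).$$

**Proposition 3.2.** *Let $X$ be the Weierstrass process formed by the terms $k\ge0$ of $W_0$. The limit $\mathcal J$ exists and satisfies $\mathcal J(\omega^{\alpha/2}v)=\omega^2\mathcal J(v)$. For all $0<a<b$ and $T>0$,*
$$P(M(T)>u)\sim T\,\Psi(u)\int_a^b\mathcal J(u/\sigma(\tau))\,d\tau,\qquad\limsup_{u\to\infty}R(u)<1.$$

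**Example 3.1:** The square can fail even under finite-range dependence. Let $\psi$ be a $C^2$ correlation function that is positive on $(-1,1)$ and zero elsewhere. Let $X=\zeta-\zeta(0)$, where $\zeta$ is stationary with covariance
$$\psi(t)\sum_{k\ge0}\omega^{-k\alpha}\cos\omega^kt.$$
Then S1–S2 hold. Taking second differences gives $r_h=\psi\,r_h^W+O(h^{1-\alpha/2})$, where $r_h^W$ belongs to the Weierstrass process. By Theorem 2.2 and (4.10) below, $R(u)\to1$ if and only if $a\ge1$.

## 4 Proofs

The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the maximum norm. By S1–S2, $c|t|^\alpha\le\sigma^2(t)\le C|t|^\alpha$ on every bounded interval.

We index windows by their ends, writing $Z(s,t)=Y(t-s,s)$, and call $t-s$ the lag. Then $M(T)=\max_DZ$, where
$$D=\{(s,t):0\le s\le T,\ a\le t-s\le b\}.$$
For centered variables $A,A'$ with standard deviations $\sigma,\sigma'>0$ we have
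$$\operatorname{Var}\Big(\frac A\sigma-\frac{A'}{\sigma'}\Big)=\frac{\operatorname{Var}(A-A')-(\sigma-\sigma')^2}{\sigma\sigma'}.\tag{4.1}$$

### 4.1 Proof of Theorem 2.1

We follow the double-sum method of Pickands (1969) and Piterbarg (1996), with Lemma 4.3 in place of a uniform lower bound on the canonical metric. Fix $\vartheta\in(\alpha/2,\min(\alpha,1))$.

**Lemma 4.1.** *(i) There is $L>1$ such that $\mu((\Lambda/L,\Lambda])\ge\Lambda^{-\alpha}$ for all large $\Lambda$.*

*(ii) The function $\sigma$ is Hölder continuous of order $\vartheta$ on compact subsets of $(0,\infty)$.*

*(iii) Let $E\subset[0,S]^2$ be compact and contain the origin. Uniformly in $\tau\in[a/2,2b]$,*
$$P\Big(\max_{(x,y)\in E}Z(qx,\tau+qy)>u\Big)=\Psi(u)\big(\mathcal W(\xi_{u,\tau}\oplus\eta_{u,\tau};E)+o(1)\big).$$

**Proof:** Averaging $\sigma^2$ over $[0,2/\lambda]$ gives $\mu((\lambda,\infty))\le C\lambda^{-\alpha}$ for $\lambda\ge1$. Integration by parts then gives $\int_{(0,\lambda]}x^2\mu(dx)\le C\lambda^{2-\alpha}$. Hence, for $0<t\le\varepsilon\le1$,
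$$ct^\alpha\le\sigma^2(t)\le\mu_0t^2+C\varepsilon^{2-\alpha}t^\alpha+4\mu((\varepsilon/t,\infty)).$$
Fixing a small $\varepsilon$, we get $\mu((\lambda,\infty))\ge c\lambda^{-\alpha}$ for large $\lambda$. The two tail bounds imply (i).

Part (ii) follows from (2.1), since $\int_{(1,\infty)}\lambda^\vartheta\mu(d\lambda)<\infty$ and $|\cos x-\cos y|\le2|x-y|^\vartheta$.

For (iii), use (4.1) and (ii). The increment variances of $uZ(qx,\tau+qy)$ on $[0,S]^2$ are at most $C\|z-z'\|^\alpha$. They differ from those of $\xi_{u,\tau}\oplus\eta_{u,\tau}$ by $o(1)$ uniformly, because $u^2q^{2\vartheta}\to0$. By Lemma 5.1(b), every sequence $(u_n,\tau_n)$ with $u_n\to\infty$ has a subsequence along which the latter fields converge. Apply Theorem 5.2 along it. $\Box$

**Lemma 4.2.** *For almost every $\tau>0$, there is no window $(s',t')\ne(0,\tau)$ with $s'<t'$ and $Z(s',t')=Z(0,\tau)$ a.s.*

**Proof:** The support $\Sigma\subset(0,\infty)$ of $\mu$ is unbounded. Let $\Sigma_0$ be a countable dense subset of it. Let $\mathcal Z$ be the set of $(\tau,\tau',k)\in(0,\infty)^3$ such that
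$$1-\cos\lambda\tau'=k(1-\cos\lambda\tau)\quad\text{for all }\lambda\in\Sigma.\tag{4.2}$$
We discard three null sets of $\tau$:

- the first coordinates of the isolated points of $\mathcal Z$;
- the points of $\pi\mathbb Z/\lambda_1+\pi\mathbb Z/\lambda_2$, for $\lambda_1,\lambda_2\in\Sigma_0$;
- those $\tau$ for which some point of $[0,2]$ is not a limit point of $1-\cos\lambda\tau$ as $\lambda\to\infty$ in $\Sigma$ (see Theorem 5.4).

Suppose that $\tau$ was not discarded and $Z(s',t')=Z(0,\tau)$. Put $\tau'=t'-s'$ and $k=\sigma^2(\tau')/\sigma^2(\tau)$. By (2.1),
$$e^{i\lambda t'}-e^{i\lambda s'}=\sqrt k\,(e^{i\lambda\tau}-1),\qquad\lambda\in\Sigma.\tag{4.3}$$
Taking moduli shows that $(\tau,\tau',k)\in\mathcal Z$. This point is not isolated, so some sequence in $\mathcal Z$ approaches it with a limiting unit direction $(e_1,e_2,e_3)$. Differentiating (4.2) in that direction gives
$$\lambda e_2\sin\lambda\tau'=\lambda e_1k\sin\lambda\tau+e_3(1-\cos\lambda\tau),\qquad\lambda\in\Sigma.$$
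By S2, $(e_1,e_2)\ne(0,0)$. Divide by $\lambda$, square, and let $\lambda\to\infty$ with $1-\cos\lambda\tau\to z$. Using (4.2), we obtain
$$e_2^2\,kz(2-kz)=e_1^2k^2z(2-z),\qquad z\in[0,2].$$
Thus $e_2^2=e_1^2$ and $e_2^2=ke_1^2$, so $k=1$.

Each $\lambda\in\Sigma_0$ now satisfies $\lambda(\tau'-\tau)\in2\pi\mathbb Z$ or $\lambda(\tau'+\tau)\in2\pi\mathbb Z$. If $\tau'\ne\tau$, then by S2 neither relation holds on all of $\Sigma_0$. So both occur, and $\tau$ lies in the second discarded set. Hence $\tau'=\tau$.

Finally, (4.3) becomes $(e^{i\lambda s'}-1)(e^{i\lambda\tau}-1)=0$. The second factor does not vanish on $\Sigma_0$, so S2 gives $s'=0$. $\Box$

**Lemma 4.3.** *For every $\varepsilon>0$ there is $K_0$ with the following property. For large $u$ there is a set $\mathcal G_u\subset[a,b]$, of measure at least $b-a-\varepsilon$, such that*
$$u^2\operatorname{Var}\big(Z(x,\tau+y)-Z(0,\tau)\big)\ge\big(\|(x,y)\|/q\big)^{\alpha/2}\tag{4.4}$$
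*whenever $\tau\in\mathcal G_u$, $\|(x,y)\|\ge K_0q$, $|x|\le T$ and $\tau+y-x\in[a,b]$.*

**Proof:** Fix $\nu>0$ with $4\nu<\min(2\vartheta-\alpha,\alpha/2)$. Let $h_0$ be small and $K_0$ large. For each scale $h=2^jK_0q\le h_0$, $j\ge0$, put
$$\varepsilon_h=\max(q/h,h)^\nu,\qquad B_h=\big(\varepsilon_h/(Lh),\,\varepsilon_h/h\big].$$
Since $h_0^{\nu-1}\le\varepsilon_h/h\le1/h$, we have $B_h\subset[1,\infty)$, and $\mu(B_h)\ge h^\alpha$ by Lemma 4.1(i).

Call $\tau$ bad at scale $h$ if
$$\mu\{\lambda\in B_h:|\sin\lambda\tau|<8\varepsilon_h\}>\mu(B_h)/2.$$
For each $\lambda\ge1$, the set $\{\tau\in[a,b]:|\sin\lambda\tau|<8\varepsilon_h\}$ has measure at most $C\varepsilon_h$. By Fubini's theorem and Markov's inequality, the bad set at scale $h$ also has measure at most $C\varepsilon_h$. The union over all scales has measure at most $C(K_0^{-\nu}+h_0^\nu)\le\varepsilon/2$.

Let $\tau$ be bad at no scale, and let $h\le\|(x,y)\|\le2h$. Note that $|e^{i\lambda\tau}y-x|\ge\|(x,y)\|\,|\sin\lambda\tau|$. So on at least half of the $\mu$-mass of $B_h$,
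$$\big|e^{i\lambda\tau}(e^{i\lambda y}-1)-(e^{i\lambda x}-1)\big|\ge\lambda h|\sin\lambda\tau|-4\lambda^2h^2\ge4\varepsilon_h^2/L.$$
By (2.1), the difference of the two unstandardized increments has variance at least $c\varepsilon_h^4h^\alpha$. The term subtracted in (4.1) is at most $Ch^{2\vartheta}$. It is negligible for small $h_0$, since $\varepsilon_h^4\ge h^{4\nu}$. The left side of (4.4) is therefore at least $c(h/q)^{\alpha-4\nu}$, which exceeds $(2h/q)^{\alpha/2}$ for large $K_0$.

It remains to treat $\|(x,y)\|\ge h_0$. The minimum of the variance in (4.4) over these points is a lower semicontinuous function of $\tau$. By Lemma 4.2 it is positive almost everywhere. It therefore exceeds a positive constant outside a set of measure $\varepsilon/2$. As $u^2=q^{-\alpha}$, (4.4) follows for large $u$. $\Box$

**Proof of Theorem 2.1:** For $w\in[0,Sq)$, tile the plane by the squares $(iSq,w+jSq)+[0,Sq]^2$. There are $(T+o(1))/(Sq)$ columns meeting $D$. Within a column, averaging over $w$ turns a sum over the squares into $(Sq)^{-1}$ times an integral over the lag of the corner. The union bound and Lemma 4.1(iii) therefore give
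$$\mathcal P(u)\le\mathcal K_S(u)+o(1).$$
Also $\mathcal K_S(u)\le C$ by Lemma 5.1(c).

For the lower bound, note that jointly Gaussian standard variables $A,A'$ satisfy
$$P(A>u,A'>u)\le P(A+A'>2u)\le\Psi(u)e^{-u^2\operatorname{Var}(A-A')/8}.\tag{4.5}$$
Take $1/\delta\in\mathbb N$ and $K\ge K_0$. Consider the points of the grid $(0,w)+\delta q\mathbb Z^2$ in the squares contained in $D$. Delete those within distance $Kq$ of the boundary of their square, and those whose lag is not in $\mathcal G_u$. On average over $w$, at most $C(\delta q)^{-2}(K/S+\varepsilon)$ points are deleted. Each deletion lowers the exceedance probability of its square by at most $\Psi(u)$.

Apply Bonferroni's inequality to the squares, using only the remaining points. By (4.4), (4.5) and Lemmas 4.1(iii) and 5.1(c),
$$\mathcal P(u)\ge\mathcal K_S(u)-C\,\Omega(\delta)-\frac C{\delta^2}\Big(\frac KS+\varepsilon+\sum_{z\in\delta\mathbb Z^2,\ \|z\|\ge K}e^{-\|z\|^{\alpha/2}/8}\Big)-o(1).$$
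Let $u\to\infty$, $S\to\infty$, $K\to\infty$, $\varepsilon\to0$ and $\delta\to0$, in this order. This proves the limit relation.

To bound $\mathcal P$ from below, take $\varepsilon=(b-a)/2$. Keep the points of $(0,w)+Kq\mathbb Z^2$ that lie in $D$ and have lag in $\mathcal G_u$. For some $w$ there are at least $T(b-a)/(2K^2q^2)$ of them. If $K$ is large, then by (4.4) and (4.5) each contributes at least $\Psi(u)/2$ to Bonferroni's bound. Hence $\liminf\mathcal P(u)>0$. $\Box$

### 4.2 Proof of Theorem 2.2

Put $w_S(u,\tau)=\mathcal W(\eta_{u,\tau};[0,S])$, which also equals $\mathcal W(\xi_{u,\tau};[0,S])$.

**Lemma 4.4.** *For large $u$ and $\tau\in[a,b]$ we have $qN(u/\sigma(\tau))\le C$. Moreover,*
$$\lim_{S\to\infty}\limsup_{u\to\infty}\sup_{\tau\in[a,b]}\big|qN(u/\sigma(\tau))-w_S(u,\tau)/S\big|=0.$$

**Proof:** Write $\eta=\eta_{u,\tau}$ and $V=\eta-\frac12\operatorname{Var}\eta$. By subadditivity and Lemma 5.1,
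$$N(u/\sigma(\tau))=\mathcal W(\eta;[0,1/q])\le\lceil1/(Sq)\rceil w_S,\qquad w_S\le CS.$$
Nonnegative numbers satisfy $\max_kA_k\ge\sum_kA_k-\sum_{k<l}\min(A_k,A_l)$. Also, for $x,y\in[0,1/q]$,
$$\mathbb E\min(e^{V(x)},e^{V(y)})\le\mathbb Ee^{(V(x)+V(y))/2}\le e^{-c|x-y|^\alpha}.$$
Take $A_k$ to be the maximum of $e^V$ over $[kS,(k+1)S)\cap\delta\mathbb Z$. Lemma 5.1(c) then gives
$$N(u/\sigma(\tau))\ge\lfloor1/(Sq)\rfloor\Big(w_S-S\,\Omega(\delta)-1-\sum_{j\ge1}je^{-c(j\delta)^\alpha}\Big).$$
Let $u\to\infty$, then $S\to\infty$, then $\delta\to0$. $\Box$

In the next two lemmas, $\chi$ is a continuous centered Gaussian process with stationary increments and $\chi(0)=0$. Its variance $\gamma$ satisfies $c|x|^\alpha\le\gamma(x)\le C|x|^\alpha$ on all of $\mathbb R$. Let $\mathbb H$ be the closed linear span of $\chi$ in $L^2$. For $g\in\mathbb H$ put
$$f_g(x)=\mathbb E[g\chi(x)]-\tfrac12\gamma(x)=\tfrac12\mathbb Eg^2-\tfrac12\mathbb E(g-\chi(x))^2.$$
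The maximizers of $f_g$ correspond to the points of the curve $\chi$ nearest to $g$. The next lemma is in the spirit of the Bunt–Motzkin theorem on nearest points of non-convex sets.

**Lemma 4.5.** *There are arbitrarily small $\ell>0$ with the following property. For any disjoint open intervals $U_0\ni0$ and $U_1\ni\ell$, there is a segment $g_s=(1-s)g_0+sg_1$ in $\mathbb H$ such that:*

- *for every $s\in[0,1]$, all maximizers of $f_{g_s}$ lie in $U_0\cup U_1$;*
- *for $k=0,1$, all maximizers of $f_{g_k}$ lie in $U_k$.*

**Proof:** Fix $A\in(2^\alpha,4)$. There are arbitrarily small $d>0$ with $\gamma(2d)\le A\gamma(d)$, since otherwise $\gamma(2^{-k})=O(A^{-k})$. For such a $d$, let
$$\bar g=\frac{\chi(d)+\chi(-d)}{2(1-A/4)}.$$
Then $f_{\bar g}(\pm d)\ge\gamma(d)/2$.

Let $g$ run along the polygonal path from $\chi(-d)$ through $\bar g$ to $\chi(d)$. On this path $\max f_g\ge\gamma(d)/2>f_g(0)$, so zero is never a maximizer. Every maximizer satisfies $\gamma(x)\le4\mathbb Eg^2$, and hence $|x|\le Cd$.

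The points of the path with a negative maximizer form a nonempty closed set, and so do those with a positive maximizer. These two sets cover the path, so they share a point $g$. Let $\mathcal M_-$ and $\mathcal M_+$ be the compact sets of its negative and positive maximizers, and let $\mathcal M$ be their union.

Choose $x_0\in\mathcal M_-$ and $x_1\in\mathcal M_+$ to minimize $\gamma(x_1-x_0)$. Put $\ell=x_1-x_0\le Cd$ and
$$e_s=(2-s)(\chi(x_0)-g)+(1+s)(\chi(x_1)-g).$$
The norm of $\chi(x)-g$ is constant on $\mathcal M$. Hence, for $x\in\mathcal M$,
$$\mathbb E[e_s\chi(x)]=\text{const}-\tfrac12\big((2-s)\gamma(x-x_0)+(1+s)\gamma(x-x_1)\big).$$
This function is maximized over $\mathcal M_-$ only at $x_0$, and over $\mathcal M_+$ only at $x_1$. Its value is larger at $x_0$ when $s=0$, and larger at $x_1$ when $s=1$.

As $t\downarrow0$ and $s\to s_*$, the maximizers of $f_{g+te_s}=f_g+t\,\mathbb E[e_s\chi(\cdot)]$ stay bounded. Their limit points lie in $\mathcal M$ and maximize $\mathbb E[e_{s_*}\chi(\cdot)]$ there. So for small $t$, the segment $g+te_s$ has both properties with the intervals $x_0+U_k$. Stationarity of the increments lets us move $x_0$ to the origin. $\Box$

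**Lemma 4.6.** *Let $\xi,\eta$ be jointly Gaussian, centered and continuous on $[0,S]$. Put*
$$\mathcal D=\mathcal W(\xi;[0,S])\,\mathcal W(\eta;[0,S])-\mathcal W(\xi\oplus\eta;[0,S]^2).$$
*(i) We have $\mathcal D\ge0$.*

*(ii) Let $\varepsilon>0$ and let $\Theta\subset(0,\infty)$ be compact. There is $\kappa=\kappa(\chi,\varepsilon,\Theta)>0$ with the following property. If $\xi$ and $\eta$ each have the law of $\theta\chi$ for some $\theta\in\Theta$, then*
$$\mathcal D\ge\kappa\,\#\big\{1\le i,j\le S-2:\ |\operatorname{Corr}(\xi(i+1)-\xi(i),\eta(j+1)-\eta(j))|\ge\varepsilon\big\}.$$

Part (i) is the inequality $W(A+B)\le W(A)W(B)$ formulated in Section 5.2 of Mourtada (2023), and we claim no novelty for it. We derive it because (ii) needs the identity behind it. The interpolation is of the kind used by Kahane (1985) and Chatterjee (2005).

**Proof:** *Step 1: an identity.* Let $\xi',\eta'$ be copies of $\xi,\eta$, independent of each other and of $(\xi,\eta)$. For $\rho\in[0,1]$ put
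$$\xi_\rho=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi',\qquad\eta_\rho=\sqrt\rho\,\eta+\sqrt{1-\rho}\,\eta',$$
and let $V=\xi_\rho\oplus\eta_\rho-\frac12\operatorname{Var}(\xi_\rho\oplus\eta_\rho)$. On the grid $([0,S]\cap\delta\mathbb Z)^2$, for $\beta>1$, define
$$Q=\Big(\sum_ze^{\beta V(z)}\Big)^{1/\beta},\qquad\pi_z=e^{\beta V(z)}/Q^\beta,\qquad F(\rho)=\mathbb EQ.$$
Then $F(0)-F(1)\to\mathcal D$ as $\beta\to\infty$ and then $\delta\to0$.

The derivatives of $Q$ with respect to $V$ are
$$\partial_zQ=Q\pi_z,\qquad\partial_z\partial_{z'}Q=Q\big(\beta\pi_z1_{z=z'}-(\beta-1)\pi_z\pi_{z'}\big).$$
For $z=(x,y)$ and $z'=(x',y')$, let $\Delta(z,z')=\operatorname{Cov}(\xi(x)-\xi(x'),\eta(y)-\eta(y'))$. The $\rho$-derivative of $\operatorname{Var}(V(z)-V(z'))$ is $2\Delta(z,z')$. Gaussian integration by parts therefore gives
$$F'(\rho)=\frac{\beta-1}2\sum_{z,z'}\Delta(z,z')\,\mathbb E[Q\pi_z\pi_{z'}].$$
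Exchanging $y$ and $y'$ reverses the sign of $\Delta$ and multiplies $\pi_z\pi_{z'}$ by $e^{\beta\rho\Delta(z,z')}$. Pairing the terms in this way, we get
$$-F'(\rho)=\frac{\beta-1}2\sum_{\Delta(z,z')<0}|\Delta|\big(1-e^{-\beta\rho|\Delta|}\big)\,\mathbb E[Q\pi_z\pi_{z'}]\ge0.\tag{4.6}$$
This proves (i).

*Step 2: two correlated short increments.* Replacing $\chi$ by $\theta\chi$ multiplies $g_s$ by $\theta$ and $f_{g_s}$ by $\theta^2$. All constants below can thus be chosen uniformly in $\theta\in\Theta$, and we take $\theta=1$. They will not depend on $S$ or on the joint law of $(\xi,\eta)$.

Take a small $\ell$ from Lemma 4.5. A unit increment is a sum of $\lfloor1/\ell\rfloor$ increments of length $\ell$, up to an $L^2$ error $C\ell^{\alpha/2}$. So for each pair $(i,j)$ counted in (ii), there are increments of length $\ell$, within $[i,i+1]$ and $[j,j+1]$, whose covariance $\Gamma_*$ satisfies
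$$|\Gamma_*|\ge c_0:=\varepsilon\gamma(1)\ell^2/2.$$

Fix $(i,j)$, and move the two origins to the left ends of these increments. By Lemma 5.1(a), we may assume $\xi(0)=\eta(0)=0$ without changing any term of (4.6). Put $\Gamma(x,y)=\mathbb E\xi(x)\eta(y)$.

By the Cauchy–Schwarz inequality we can choose $U_0,U_1$, of length less than $\ell/4$ and depending only on $\gamma,\ell,c_0$, such that
$$|\Gamma(x,y)-kl\,\Gamma_*|\le c_0/20\quad\text{on }U_k\times U_l,\qquad k,l\in\{0,1\}.$$
Let $P_k=U_k\times U_k$ if $\Gamma_*<0$, and $P_k=U_k\times U_{1-k}$ if $\Gamma_*>0$. In both cases $\Delta\le-c_0/2$ on $P_0\times P_1$.

*Step 3: moving the maximum from $P_0$ to $P_1$.* Take $g_s$ from Lemma 4.5. Put $m_k(s)=\sup_{U_k}f_{g_s}$ and $d=m_1-m_0$. By compactness and the growth of $\gamma$, there is $\delta_0>0$ such that $d(0)\le-\delta_0$, $d(1)\ge\delta_0$ and
$$f_{g_s}(x)\le\max f_{g_s}-\delta_0(1+|x|^\alpha),\qquad x\notin U_0\cup U_1,\ s\in[0,1].\tag{4.7}$$
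Let $\rho_0\le1/2$ be small and $\rho\in[\rho_0/2,\rho_0]$. Since $d$ is continuous and $|\Gamma_*|\le\gamma(\ell)$, there is $t\in[0,1]$ with $d(t)=\rho\Gamma_*/2$. For $s\in[0,1]$ consider the shifted field
$$V^s(x,y)=\xi_\rho(x)+\eta_\rho(y)+f_{g_s}(x)+f_{g_t}(y)-\rho\Gamma(x,y).$$
Up to an error $\rho c_0/20$, the supremum of its deterministic part over $U_k\times U_l$ is
$$m_k(s)+m_0(t)+l\rho\Gamma_*(\tfrac12-k).$$
For each $k$, this expression is larger by $\rho|\Gamma_*|/2$ on $P_k$ than on the other rectangle with the same $k$.

Let $\mathcal E$ be the event that $|\xi_\rho(x)|$ and $|\eta_\rho(x)|$ are at most $\varepsilon_1(1+|x|^\alpha)$ on their grids. Note that $|\Gamma(x,y)|\le C(|x|^\alpha+|y|^\alpha)$. Choose $\rho_0$ small compared with $\delta_0$, then $\varepsilon_1$ small compared with $\rho_0c_0$, and then any sufficiently fine grid. By (4.7) and the comparison above, the following hold on $\mathcal E$:

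- for every $s$, the grid maximum of $V^s$ is at least $-1$, and it exceeds all values outside $P_0\cup P_1$ by a fixed positive margin;
- for $s=k\in\{0,1\}$, it exceeds all values outside $P_k$ by such a margin.

Let $Q^s,\pi^s$ be built from $V^s$, and put $\dot f(x,y)=f_{g_1}(x)-f_{g_0}(x)$. Uniformly on $\mathcal E$, as $\beta\to\infty$,
$$\frac d{ds}\pi^s(P_1)=\beta\sum_{z\in P_1,\ z'\notin P_1}\pi^s_z\pi^s_{z'}\big(\dot f(z)-\dot f(z')\big)\le C\beta\,\pi^s(P_0)\pi^s(P_1)+o(1).$$
Here $C=2\sup_{P_0\cup P_1}|\dot f|$. Since $\pi^0(P_1)\to0$ and $\pi^1(P_1)\to1$, it follows that on $\mathcal E$
$$\beta\int_0^1Q^s\,\pi^s(P_0)\pi^s(P_1)\,ds\ge c-o(1).\tag{4.8}$$

*Step 4: removing the shift.* Dudley's bound gives $\mathbb E\sup_{|x|\le2^k}|\chi(x)|\le C2^{k\alpha/2}$. So $\chi(x)/(1+|x|^\alpha)$ is a centered Gaussian element of the separable space $C_0(\mathbb R)$, and it lies in each centered ball with positive probability. Both $\xi_\rho$ and $\eta_\rho$ have the law of $\chi$. Theorem 5.3 therefore gives $P(\mathcal E)\ge c$.

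The field $V^s$ is obtained from $V$ by the Cameron–Martin shifts of $\xi'$ and $\eta'$ associated with $g_s/\sqrt{1-\rho}$ and $g_t/\sqrt{1-\rho}$. Their norms are bounded. Intersect $\mathcal E$ with the event that the copies of $g_0,g_1$ built from $\xi'$ and from $\eta'$ are all bounded by a large constant. This intersection still has probability at least $c$. On it, the Cameron–Martin densities are at least $c$ for all $s$. Averaging the Cameron–Martin formula over $s$ and using (4.8), we obtain
$$\liminf_{\beta\to\infty}\beta\,\mathbb E[Q\,\pi(P_0)\pi(P_1)]\ge c.$$

In the original coordinates, the midpoint of any pair in $P_0\times P_1$ lies in $(i,i+1)\times(j,j+1)$. Different pairs $(i,j)$ therefore use disjoint sets of terms of (4.6). Integrate (4.6) over $[\rho_0/2,\rho_0]$, apply Fatou's lemma as $\beta\to\infty$, and let $\delta\to0$. This proves (ii). $\Box$

**Proof of Theorem 2.2:** Put $I(u)=q^2\int_a^bN(u/\sigma(\tau))^2d\tau$, so that $R=\mathcal P/I$ and $I\le C$. Let $\mathcal D_S(u,\tau)$ be the quantity $\mathcal D$ for the pair $(\xi_{u,\tau},\eta_{u,\tau})$. Theorem 2.1 and Lemma 4.4 give
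$$\lim_{S\to\infty}\limsup_{u\to\infty}\Big|I(u)-\mathcal P(u)-\frac1{S^2}\int_a^b\mathcal D_S(u,\tau)\,d\tau\Big|=0.\tag{4.9}$$
Since $\mathcal D_S\ge0$ and $\mathcal P\ge c$, the bounds on $R$ follow.

Assume (2.2) and fix $S$. Splitting increments into steps of length $\delta$ gives
$$\max_{x,y\in[0,S]}|\mathbb E\xi_{u,\tau}(x)\eta_{u,\tau}(y)|\le C_S\delta^{\alpha/2}+C_{S,\delta}\sum_{|j|\le S/\delta}|r_{\delta q}(\tau+j\delta q)|.$$
So the left side tends to zero in measure on $[a,b]$. By Lemma 5.1(b), $\mathcal D_S$ is bounded and uniformly continuous in the covariance of the pair. It vanishes for independent pairs. Hence $\int_a^b\mathcal D_S\,d\tau\to0$, and (4.9) gives $R\to1$.

Conversely, suppose that $\int_a^b|r_{h_n}|\ge c_*>0$. Put $u_n=h_n^{-\alpha/2}$, so that $q=h_n$. Pass to a subsequence along which $R(u_n)$ tends to its upper limit and $u_nX(h_n\cdot)$ converges in law on compact sets. By S1, the limit $\chi$ satisfies the conditions stated before Lemma 4.5.

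Let $\kappa$ be given by Lemma 4.6(ii) for $\varepsilon=c_*/(2(b-a))$ and $\Theta=\{1/\sigma(\tau):\tau\in[a,b]\}$. That lemma applies to every subsequential limit of $(\xi_{u_n,\tau_n},\eta_{u_n,\tau_n})$ with $\tau_n\in[a,b]$. Also $|r|-\varepsilon\le1_{|r|\ge\varepsilon}$ for $|r|\le1$. Hence, uniformly in $\tau\in[a,b]$,
$$\mathcal D_S(u_n,\tau)\ge\kappa\sum_{i,j=1}^{S-2}\big(|r_{h_n}(\tau+(j-i)h_n)|-\varepsilon\big)-o(1).$$
The integral of the right side over $[a,b]$ is at least $\kappa(S-2)^2c_*/2-o(1)$. Since $\kappa$ does not depend on $S$, (4.9) yields
$$\liminf_n\big(I(u_n)-\mathcal P(u_n)\big)\ge\kappa c_*/2.$$
As $I\le C$, we conclude that $\limsup_nR(u_n)<1$. $\Box$

### 4.3 Proof of Theorem 2.3

By (2.1), $r_h$ is the characteristic function of a symmetric probability measure $m_h$. This measure has mass $\mu_0h^2/\sigma^2(h)$ at zero, and it equals $|e^{i\lambda h}-1|^2\mu(d\lambda)/(2\sigma^2(h))$ on $(0,\infty)$.

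Since $|r_h|\le1$, condition (2.2) holds for all $0<a<b$ exactly when
$$\frac1{\sqrt{2\pi}}\int r_h(\tau)^2e^{-\tau^2/2}d\tau=\iint e^{-(\lambda-\lambda')^2/2}m_h(d\lambda)m_h(d\lambda')\to0.$$
Put $m_h^*=\sup_\lambda m_h([\lambda,\lambda+1])$. The double integral lies between $e^{-1/2}(m_h^*)^2$ and $Cm_h^*$. By Theorem 2.2, it remains to show that $m_h^*\to0$ is equivalent to (2.3).

Taking $h=1/\lambda$ gives $m_h^*\ge c\lambda^\alpha\mu([\lambda,\lambda+1])$ for $\lambda\ge1$. This proves one implication. For the other, every fixed bounded interval has $m_h$-mass $O(h^{2-\alpha})$, and for $\lambda\ge1$,
$$m_h([\lambda,\lambda+1])\le C\min(1,\lambda h)^2h^{-\alpha}\mu([\lambda,\lambda+1])\le C\lambda^\alpha\mu([\lambda,\lambda+1]).\qquad\Box$$

### 4.4 Proof of Propositions 3.1 and 3.2

**Proof of Proposition 3.1:** As $h\downarrow0$,
$$r_h(hx)\to\tfrac12\big(|x+1|^\alpha-2|x|^\alpha+|x-1|^\alpha\big).$$
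The limit is continuous and vanishes at infinity. By Lévy's continuity theorem, the image of $m_h$ under $\lambda\mapsto h\lambda$ converges weakly to a law without atoms. The distribution functions then converge uniformly, so $m_h^*\to0$. Hence $R\to1$ by Section 4.3.

Moreover, $\eta_{u,\tau}$ converges in law to $\sqrt c\,B_{\alpha/2}/\sigma(\tau)$. Lemma 4.4 and self-similarity give
$$qN(u/\sigma(\tau))\to\mathcal H_\alpha\big(c/(2\sigma^2(\tau))\big)^{1/\alpha}.$$
Bounded convergence completes the proof. $\Box$

**Proof of Proposition 3.2:** Here $\mu=\sum_{k\ge0}\omega^{-k\alpha}\delta_{\omega^k}$, so S1–S2 hold. We have $r_h(\tau)=\sum_kp_k\cos\omega^k\tau$, with weights $p_k\ge0$ that sum to one. The index $k$ with $\omega^kh\in(1/\omega,1]$ has $p_k\ge c$. Therefore
$$\int_a^b|r_h|\ge\int_a^br_h(\tau)\cos\omega^k\tau\,d\tau\ge c(b-a)/2-O(h).\tag{4.10}$$
Theorem 2.2 gives $\limsup R<1$.

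Translating the square in the definition of $J$ only rotates the $G_k$ and shifts the phases, so it leaves $J$ unchanged. Thus $J(v,L')\le\lceil L'/L\rceil^2J(v,L)$, and $\mathcal J(v)$ exists. Shifting the index $k$ gives $J(\omega^{\alpha/2}v,L/\omega)=J(v,L)$, and hence the scaling relation.

Put
$$A_S(u)=S^{-2}\int_a^bJ(u/\sigma(\tau),Sq)\,d\tau.$$
This function is invariant under $u\mapsto\omega^{\alpha/2}u$. As $S\to\infty$, it tends to $A(u):=q^2\int_a^b\mathcal J(u/\sigma(\tau))d\tau$ by dominated convergence.

Write $q=\omega^{-n}q_0$ with $q_0\in[1,\omega)$. Restoring the terms $k<0$ changes the covariances of $(\xi_{u,\tau},\eta_{u,\tau})$ on $[0,S]$ by $O(q^{2-\alpha})$. So the integrand of $\mathcal K_S(u)$ equals $f(q_0,\tau,(\omega^{n+k}\tau)_k)+o(1)$, where
$$f(q_0,\tau,\phi)=\mathcal W\big((-v_0W_0)\oplus v_0W_\phi;[0,Sq_0]^2\big),\qquad v_0=q_0^{-\alpha/2}/\sigma(\tau).$$
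By Lemma 5.1(b), $f$ is continuous on the compact set $[1,\omega]\times[a,b]\times(\mathbb R/2\pi\mathbb Z)^{\mathbb Z}$.

No nontrivial finite integer combination of the $\omega^k$ vanishes. By the Riemann–Lebesgue lemma, the image of $d\tau$ under $\tau\mapsto(\tau,(\omega^{n+k}\tau)_k)$ therefore converges weakly to $d\tau\,d\phi$. Hence $\mathcal K_S(u)-A_S(u)\to0$ as $u\to\infty$.

By Theorem 2.1, $\varepsilon_S:=\limsup_u|\mathcal P(u)-A_S(u)|$ tends to zero. Invariance gives $\sup_u|A_S-A_{S'}|\le\varepsilon_S+\varepsilon_{S'}$, so $A_S\to A$ uniformly. Thus $\mathcal P-A\to0$. Since $\mathcal P\ge c$, this is the asserted asymptotics. $\Box$

## 5 Appendix

We collect the standard facts and the cited theorems used above.

**Lemma 5.1.** *Let $\zeta$ be a continuous centered Gaussian field on $[0,S]^k$, where $k\in\{1,2\}$.*

*(a) Let $F\ge0$ be a measurable functional with $F(f+t)=e^tF(f)$ for constants $t$. Then $\mathbb EF(\zeta-\frac12\operatorname{Var}\zeta)$ is unchanged when $\zeta$ is replaced by $\zeta-\zeta(z_0)$.*

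*(b) The fields with $\zeta(0)=0$ and $\operatorname{Var}(\zeta(z)-\zeta(z'))\le C_0\|z-z'\|^\alpha$ form a weakly compact class. On this class, $\mathcal W(\zeta;E)$ is bounded and uniformly continuous in the covariance function, for each compact $E\subset[0,S]^k$.*

*(c) For these fields and $1/\delta\in\mathbb N$,*
$$\mathcal W(\zeta;[0,S]^k)\le CS^k,\qquad\mathcal W(\zeta;[0,S]^k)-\mathcal W\big(\zeta;([0,S]\cap\delta\mathbb Z)^k\big)\le\Omega(\delta)S^k.$$
*Here $C$ and $\Omega$ depend only on $C_0$ and $\alpha$, and $\Omega(\delta)\to0$ as $\delta\to0$.*

**Proof:** For (a), change the measure by $\exp(\zeta(z_0)-\frac12\operatorname{Var}\zeta(z_0))$.

For (b), Dudley's bound gives a common modulus of continuity in mean. The Borell–TIS inequality gives uniformly bounded exponential moments of $\max|\zeta|$. See Theorems 1.3.3 and 2.1.1 of Adler and Taylor (2007).

The same two facts give (c) for $S=1$. In general, both quantities in (c) are at most the sums of their counterparts over the unit cells, and (a) applies to each cell. $\Box$

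The next statement is a special case of Theorem 2.5 of Dębicki, Hashorva and Liu (2017).

**Theorem 5.2.** *Let $E\subset\mathbb R^2$ be compact and contain the origin. Let $Z_n$ be continuous centered Gaussian fields on $E$ with unit variance, and let $u_n\to\infty$. Suppose that $u_n^2\operatorname{Var}(Z_n(z)-Z_n(z'))$ is at most $C\|z-z'\|^\alpha$ and converges to $\operatorname{Var}(\zeta(z)-\zeta(z'))$, where $\zeta$ is a continuous centered Gaussian field with $\zeta(0)=0$. Then*
$$P\big(\max_EZ_n>u_n\big)/\Psi(u_n)\to\mathcal W(\zeta;E).$$

**Theorem 5.3** (Royen (2014)). *If $G$ is a centered Gaussian vector and $A,B$ are closed symmetric convex sets, then $P(G\in A\cap B)\ge P(G\in A)P(G\in B)$.*

**Theorem 5.4** (Weyl; see Section 1.4 of Kuipers and Niederreiter (1974)). *If $\lambda_{n+1}\ge\lambda_n+1$ for all $n$, then $(\lambda_n\tau)_n$ is uniformly distributed modulo $2\pi$ for almost every $\tau$.*
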